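# Incentivized Exploration When Everyone Must Be Matched

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which pairs a platform can explore in a two-sided market if it must match every participant at every time-step and remain Bayesian incentive-compatible (BIC) for both sides. For independent full-support priors, we characterize the explorable pairs by a simple cycle-closing procedure. When only one side has incentives, every pair is explorable. When both do, a large random market typically leaves all but a vanishing fraction of its pairs unexplorable. We then determine how much outside data removes this obstruction. With $N$ participants per side and samples of $N\log\log N+sN+o(N)$ random pairs, the probability that all pairs are explorable tends to $\max\{0,1-e^{-s}\}$. If the platform chooses the pairs, $\Theta(N)$ are necessary and sufficient.

## 1 Introduction

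Consider a placement service that assigns each cohort of trainees to employers and may leave no trainee and no position unmatched. Each type of trainee has a customary type of employer, and the service would like to learn whether other pairings work better. It cannot try a new pairing in isolation. Moving one trainee displaces another, so every experiment is a cycle of reassignments, and everyone on that cycle must agree at once.

Anonymous [2024] introduced incentivized exploration with BIC constraints on both sides of a market. That paper reduces the problem to combinatorial semi-bandits and analyzes two types per side. Its model forms $N$ matches per time-step, yet its warm start begins by matching only the most popular types. We ask whether a market can be explored *without leaving anyone unmatched*.

Earlier results suggest that it can. With independent, non-degenerate priors, a single learner can be persuaded to sample every atom of any semi-bandit [Hu et al., 2022, Sellke, 2023]. We show that this fails in two-sided markets with three or more types, and we quantify the failure.

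**Overview of results.**

1. We characterize the explorable pairs exactly. They depend only on the ordering of the prior means and on the pairs for which outside data exists, and they can be found in polynomial time (Theorem 3.1).
2. The incentives of either side alone never obstruct exploration (Theorem 3.2). With both sides, a large random market can never try *any* new pair with probability tending to $\sqrt e/2\approx0.82$ (Theorem 4.2).
3. Our main result locates the threshold for random outside data at $N\log\log N$ pairs and gives the limit law in the critical window (Theorem 4.1). The number of explorable pairs jumps from $O(N\log N)$ to all $N(N-1)$. For chosen data, the answer is $\Theta(N)$ pairs (Theorem 4.3).

## 2 Preliminary

**Notation.** Let $[N]=\{1,\dots,N\}$. Logarithms are natural, and "whp" means with probability tending to one as $N\to\infty$.

At each time-step $t$, new agents of types $x_1,\dots,x_N$ and new arms of types $a_1,\dots,a_N$ arrive. The platform recommends a *perfect* matching $A^{(t)}$ and observes the reward of each matched pair. We write $(i,j)$ for the pair $(x_i,a_j)$. Two distinct pairs are *adjacent* if they share an agent or an arm.

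**Reward formulation and Bayesian priors.** Both members of a matched pair $f$ receive the same Bernoulli reward with mean $\mu_f$. Rewards are independent given the means. The means are drawn independently from commonly known priors with support $[0,1]$, and the prior means $\mu^{(0)}_f$ are distinct. This is the bilinear model of Anonymous [2024] with standard basis profiles and no rank restriction.

Fix an integer $n_{\mathcal P}$ such that, for each pair, $n_{\mathcal P}$ rewards of 1 raise its posterior mean above all prior means, and $n_{\mathcal P}$ rewards of 0 lower it below all of them. By full support, any sufficiently large integer works.

**Incentive-compatibility.** Participants know the policy and the time-step, and see their own recommendation. They follow a policy that meets the next condition.

**Definition 2.1** (Two-sided BIC [Anonymous, 2024]). A policy is *two-sided $\epsilon$-BIC* if
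$$\mathbb E[\mu_f-\mu_{f'}\mid f\in A^{(t)}]\ge\epsilon$$
for all $t$, all $f$ with $\Pr[f\in A^{(t)}]>0$, and all $f'$ adjacent to $f$. We omit $\epsilon$ when it is zero. *Agent-side BIC* imposes the condition only when $f$ and $f'$ share an agent. *Arm-side BIC* is defined symmetrically.

**Preferences.** Without outside data, the first recommendation is independent of the means. A two-sided BIC policy therefore exists only if some perfect matching gives everyone their prior-best partner. We assume this and label the types accordingly.

**Assumption 2.2** (Default matching). For all $i\ne j$, we have $\mu^{(0)}_{i,i}>\max\{\mu^{(0)}_{i,j},\mu^{(0)}_{j,i}\}$.

We call $M_0=\{(i,i):i\in[N]\}$ the *default matching* and write $\Omega=\{(i,j):i\ne j\}$ for the remaining pairs.

**Warm-start samples.** Before the first time-step, the platform privately holds at least $n_{\mathcal P}$ samples of each pair in a set $S\subseteq\Omega$ of *seeds*. These could be purchased, as suggested by Hu et al. [2022] and Anonymous [2024]. The set $S$ is publicly known and may be empty. A pair in $\Omega$ is *explorable* if it is a seed or if some two-sided BIC policy recommends it with positive probability.

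## 3 Incentivized exploration with perfect matchings

View $(i,j)\in\Omega$ as an arc $i\to j$ on the index set $[N]$. The non-default pairs of a perfect matching then form disjoint directed cycles.

Given $F\subseteq\Omega$, call $f\in\Omega\setminus F$ *available* if its prior mean exceeds that of every adjacent pair in $\Omega\setminus F$. In words, each of its two members is the other's favorite untried partner. Let $\mathrm{Av}(F)$ be the set of available pairs. It is nonempty unless $F=\Omega$.

> **Algorithm 1: Cycle closure**
>
> 1. Set $F=S$.
> 2. While the digraph $F\cup\mathrm{Av}(F)$ has a directed cycle $Z\not\subseteq F$, replace $F$ by $F\cup Z$.
> 3. Output $\mathcal E=F$.

**Theorem 3.1.** *The set of explorable pairs is $\mathcal E$. More precisely:*

*(a) No two-sided BIC policy recommends a pair of $\Omega\setminus\mathcal E$ with positive probability.*

*(b) For some $\epsilon>0$ and $T_0<\infty$ determined by the instance, there is a two-sided $\epsilon$-BIC policy that surely holds $n_{\mathcal P}$ samples of every pair in $\mathcal E$ by time $T_0$.*

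In particular, $\mathcal E$ does not depend on the order in which cycles are added. Appendix B gives a market with $N=3$ and $\mathcal E=\emptyset$. Such a failure needs the incentives of both sides together with the requirement to match everyone.

**Theorem 3.2.** *Let $S=\emptyset$. Every pair becomes explorable if we require only agent-side BIC, or only arm-side BIC. The same holds under two-sided BIC if one agent and one arm may be left unmatched.*

## 4 Warm starts in random markets

In a *random market*, the ordering of the prior means on $\Omega$ is uniformly random. Under *random seeding at rate $c$*, each pair of $\Omega$ is independently a seed with probability $c/N$, independently of the ordering. The ordering and the seed set are drawn first and then become common knowledge. All probabilities in this section refer to these two draws.

If $S$ is strongly connected, then every available pair lies on a cycle, so $\mathcal E=\Omega$. Strong connectivity requires about $N\log N$ random seeds [Palásti, 1966]. The true threshold is much lower.

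**Theorem 4.1** (Sharp threshold). *Fix $s\in\mathbb R$. In a random market seeded at rate $c=\log\log N+s$,*
$$\lim_{N\to\infty}\Pr[\text{every pair is explorable}]=\max\{0,\,1-e^{-s}\}.$$

The intuition is as follows. A fraction of about $e^{-c}$ of the participants belong to no seed. Such a participant cannot move until its favorite alternative becomes available. This may in turn wait on a sequence of more attractive untried pairs, so that on average the participant depends on about $\log N$ others. Circular dependencies become unavoidable once $e^{-c}\log N\ge1$. Appendices C.2 and C.3 turn this into a proof.

When exploration fails, it fails almost completely.

**Theorem 4.2** (All or almost nothing). *Consider a random market seeded at any rate $0\le c\le\log N$. Whp, either $\mathcal E=\Omega$ or $|\mathcal E|\le23N\log N$. For $c=0$, we have $\Pr[\mathcal E=\emptyset]\to\sqrt e/2$.*

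The platform can ignore data, so $\mathcal E$ is increasing in $S$. Hence for every $c\le\log\log N$, whp only an $O(\log N/N)$ fraction of the pairs is explorable.

Choosing the seeds saves a factor of order $\log\log N$, and no more.

**Theorem 4.3** (Chosen seeds). *In every market, some set of $N$ seeds makes every pair explorable. There is an absolute constant $\delta>0$ such that, whp in a random market, no set of at most $\delta N$ seeds does so, even if it is chosen after seeing the priors.*

## 5 Conclusion and Future Work

Independent full-support priors do not guarantee exploration in a two-sided market that matches everyone. We identified the pairs that can be reached and the amount of outside data needed to reach them all.

Our results concern feasibility. We have not optimized $\epsilon$ and $T_0$, whose dependence on $N$ is poor, and the optimal exploration time remains open. Other open questions are the best constant in Theorem 4.3 and the case of low-rank priors, where samples of one pair are informative about others.

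## A Related Work

**Incentivized exploration.** The model is due to Kremer et al. [2014]. For bandits with independent priors, Sellke and Slivkins [2021] characterize explorability by a condition that full support implies. Hu et al. [2022] and Sellke [2023] explore all atoms of a semi-bandit when a single learner evaluates the whole action. In our setting, $2N$ participants evaluate their own parts of the action separately.

Mansour et al. [2016] identify the explorable joint actions of general Bayesian games with finitely many states. Their algorithm is polynomial in the size of the utility table, which here would list at least $N!$ actions. Our policy uses the hidden exploration technique of Mansour et al. [2015]. It also conditions on extreme reward sequences, as in Sellke and Slivkins [2021].

**Two-sided matching markets.** The closest work is Anonymous [2024], from which we take the shared rewards and Definition 2.1. The one-sided part of Theorem 3.2 uses the idea behind Gale's top trading cycles [Shapley and Scarf, 1974]. Dur and Ünver [2019] study two-sided trading cycles without learning. Xu et al. [2026] study the exploration externalities caused by complete matchings through regret rather than BIC constraints.

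**Random graphs.** Our obstructions are built from increasing paths in a randomly ordered graph. Casteigts et al. [2021] determine thresholds for reachability by such paths. The spreading argument for Theorem 4.2 is a crude version of arguments in that paper and in Janson [1999]. Lemma C.3 is a standard reachability estimate in the style of Karp [1990].

## B Counterexample: A market that never moves

For $N=2$, the two non-default pairs are not adjacent. Both are available and they form a cycle, so exploration always succeeds.

Now let $N=3$ and $S=\emptyset$, and order the non-default pairs by decreasing prior mean as
$$(1,2),\ (2,3),\ (3,2),\ (3,1),\ (2,1),\ (1,3).$$
Only $(1,2)$ and $(2,3)$ are available. Completing their cycle requires $(3,1)$. But agent $x_3$ would rather try $a_2$ than $a_1$, and arm $a_2$ would rather try $x_1$ than $x_3$.

Thus $\mathcal E=\emptyset$, and every two-sided BIC policy recommends $M_0$ forever. Since $M_0$ is suboptimal with positive prior probability, Bayesian regret against the best matching is linear.

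## C Proofs

### C.1 Explorability proofs

**Proof of Theorem 3.1(a).** We use induction on $t$. Suppose that, almost surely, only pairs in $M_0\cup\mathcal E$ were recommended before time $t$. Then $A^{(t)}$ is almost surely a function of the samples of those pairs and the platform's randomness. It is therefore independent of $(\mu_f)_{f\in\Omega\setminus\mathcal E}$.

Suppose $f\in\Omega\setminus\mathcal E$ is recommended with positive probability at time $t$. Definition 2.1 gives $\mu_f^{(0)}\ge\mu_{f'}^{(0)}$ for every adjacent $f'\in\Omega\setminus\mathcal E$, so $f\in\mathrm{Av}(\mathcal E)$. Hence the cycles of $A^{(t)}$ almost surely lie in $\mathcal E\cup\mathrm{Av}(\mathcal E)$. By the stopping rule of Algorithm 1, they lie in $\mathcal E$. ∎

**Proof of Theorem 3.1(b).** Let $Z_1,\dots,Z_K$ be the cycles added, and put $F_k=S\cup Z_1\cup\dots\cup Z_k$. Let $M_k$ consist of $Z_k$ and the default pairs of all indices outside $Z_k$. Draw each pair's reward sequence in advance.

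For $k\ge1$, let $G_k$ be the following event: for each pair in $M_0\cup F_{k-1}$, the first $n_{\mathcal P}$ rewards are all 1 if the pair is in $M_k$, and all 0 otherwise. Let $G_0$ be the sure event. Each $G_k$ has positive probability.

We claim that $\mathbb E[\mu_f-\mu_{f'}\mid G_k]>0$ whenever $f\in M_k$ and $f'$ is adjacent to $f$. For $k=0$, this is Assumption 2.2. For $k\ge1$, we have $f'\notin M_k$, so $f'$ either keeps its prior mean or falls below all prior means.

- If $f\in M_0\cup F_{k-1}$, then $f$ rises above all prior means.
- Otherwise $f\in\mathrm{Av}(F_{k-1})$ keeps its prior mean. This exceeds the prior mean of every adjacent pair that also keeps its own.

This proves the claim. Let $\Delta\in(0,1]$ be the minimum of $\mathbb E[(\mu_f-\mu_{f'})\mathbf 1_{G_k}]$ over these triples $(k,f,f')$, and put $q=\Delta/4$. The platform privately draws an independent $J\in\{0,\dots,K+1\}$ with $\Pr[J\ge k]=q^k$. It recommends $M_0$ for $n_{\mathcal P}$ time-steps and then runs two stages.

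*First stage.* Phase $k=1,\dots,K$ lasts $n_{\mathcal P}$ time-steps. Recommend $M_k$ if $J>k$, or if $J=k$ and $G_k$ holds. Otherwise recommend $M_0$. When $J=k$, the earlier phases have played $M_1,\dots,M_{k-1}$, so $G_k$ is observable.

For $f\in M_k$ and adjacent $f'$,
$$\mathbb E[(\mu_f-\mu_{f'})\mathbf 1\{A^{(t)}=M_k\}]\ge q^k\big((1-q)\Delta-q\big)\ge q^k\Delta/2,$$
while $\Pr[A^{(t)}=M_k]\le q^k$.

*Second stage.* Put $\beta=q^{K+1}$ and take an integer $L\ge1/(q\beta)$. Phase $k=1,\dots,K$ lasts $Ln_{\mathcal P}$ time-steps. Recommend $M_k$ on a private, uniformly random set of $n_{\mathcal P}$ of them. On the others, recommend $M_k$ if $J=K+1$ and $G_k$ holds, and $M_0$ otherwise. The displayed expectation is now at least $(1-1/L)\beta\Delta-1/L\ge\beta\Delta/2$, while $\Pr[A^{(t)}=M_k]\le2\beta$.

In both stages, $\Pr[A^{(t)}\ne M_0]\le2q$. For $f\in M_0$, the corresponding expectation on $\{A^{(t)}=M_0\}$ is thus at least $\Delta-2q=\Delta/2$.

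So every gap is at least $\Delta/4$ conditionally on the entire recommended matching. Averaging over the matchings that contain $f$ gives Definition 2.1 with $\epsilon=\Delta/4$. The second stage surely collects the required samples. Afterwards the platform recommends $M_0$. ∎

**Proof of Theorem 3.2.** For agent-side BIC, let "adjacent" mean sharing an agent. The proof of Theorem 3.1 applies unchanged. Now every agent with a pair in $\Omega\setminus\mathcal E$ has an available pair.

Let $U$ be a strongly connected component of $\mathcal E\cup\mathrm{Av}(\mathcal E)$ that no arc leaves. Every arc of this digraph starting in $U$ lies on a cycle, and hence in $\mathcal E$. So the agents indexed by $U$ have no available pair, and all their non-default pairs lie in $\mathcal E$. Since no arc leaves $U$, this forces $U=[N]$ and $\mathcal E=\Omega$. The arm side is symmetric.

For the last claim, list $\Omega$ by decreasing prior mean and let $F_k$ be the first $k$ pairs. The $k$-th pair $(i,j)$ lies in $\mathrm{Av}(F_{k-1})$. Apply the proof of Theorem 3.1(b) with $M_k=\{(i,j)\}\cup\{(l,l):l\ne i,j\}$. ∎

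### C.2 Obstructions to exploration

We now also view $\Omega$ as the edge set of a bipartite graph whose $2N$ *vertices* are the agents and arms. The vertices $x_i$ and $a_i$ have *index* $i$. We write $\bar v$ for the default partner of $v$. A vertex is *unseeded* if it lies in no seed.

Give the edges distinct positive *clocks*, with earlier clocks for higher prior means. The *first edge* of a vertex is its earliest edge. The definition of availability gives two facts about Algorithm 1.

**(F1)** At any stage, if a non-seed edge lies in $F\cup\mathrm{Av}(F)$, then every earlier adjacent edge lies in $F$.

**(F2)** If $v$ is unseeded, the first added cycle through its index contains its first edge.

A *chain* to $v$ is a path with increasing clocks that ends at $v$ by the first edge of $v$. A *lock of order $k\ge1$* is a cyclic sequence of vertex-disjoint chains $P_1,\dots,P_k$, where $P_i$ runs from $\bar v_{i-1}$ to $v_i$ and subscripts are taken modulo $k$. The vertices $v_i$ are its *terminals*.

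**Lemma C.1.** *Suppose some lock has unseeded terminals, no seed edges, and at least two edges in each chain. Then $\mathcal E\ne\Omega$.*

*Proof.* Suppose some added cycle passes through the index of a terminal. Take the first such cycle, say through the index of $v_i$. By (F2), it contains the last edge of $P_i$. Applying (F1) backwards along $P_i$ shows that the initial edge of $P_i$ was already in $F$. This is a non-seed edge at $\bar v_{i-1}$, so an earlier cycle passed through the index of $v_{i-1}$, a contradiction. Hence $\mathcal E$ contains no edge at any terminal. ∎

For a digraph $H$ on $[N]$, call $x_i$ *$H$-weak* if at most $N/2$ indices are reachable from $i$. Call $a_j$ *$H$-weak* if at most $N/2$ indices can reach $j$. Every index reaches itself. We say *weak* for $S$-weak. Unseeded vertices are weak.

**Lemma C.2.** *If $\mathcal E\ne\Omega$, there is a lock whose terminals are all weak.*

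*Proof.* Let $H=\mathcal E\cup\mathrm{Av}(\mathcal E)$. Since $H\supseteq S$, every $H$-weak vertex is weak.

*Step 1: every edge of $\mathrm{Av}(\mathcal E)$ has an endpoint $\bar u$ with $u$ $H$-weak.* An available edge $(i,j)$ lies on no cycle of $H$. So the indices reachable from $j$ are disjoint from those that reach $i$. Thus $x_j=\bar a_j$ or $a_i=\bar x_i$ is $H$-weak. In particular, $H$-weak vertices exist.

*Step 2: every $H$-weak $v$ ends a chain that starts at some $\bar u$ with $u$ $H$-weak.* Let $f_0$ be the first edge of $v$.

Suppose $f_0\in H$, say $v=x_i$ and $f_0=(i,j)$. Then $x_j$ is $H$-weak, and $f_0$ itself is a chain from $\bar x_j$ to $v$. The case of an arm is symmetric.

Suppose $f_0\notin H$. Every edge outside $H$ has an earlier adjacent edge outside $\mathcal E$. So there are successively adjacent edges $f_0,f_1,\dots,f_r$ with decreasing clocks and $f_r\in\mathrm{Av}(\mathcal E)$. Only $f_0$ meets $v$. By induction on $l$, each endpoint of $f_l$ other than $v$ has an increasing walk to $v$ using edges among $f_l,\dots,f_0$. Start from the endpoint of $f_r$ given by Step 1 and erase loops to obtain the chain.

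*Step 3: disjointness.* Iterating Step 2 gives a cyclic sequence of chains $P_i$ from $\bar v_{i-1}$ to $v_i$ with weak terminals. Take such a sequence with the fewest chains. Its terminals are distinct, since otherwise it could be shortened.

Suppose $P_i$ and $P_j$ share a vertex $w$, where $i\ne j$. Suppose further that $P_j$ leaves $w$ later than $P_i$ arrives there, counting the arrival time as $0$ if $P_i$ starts at $w$. Follow $P_i$ to $w$, continue along $P_j$, and erase loops. This gives a chain from $\bar v_{i-1}$ to $v_j$. Together with $P_{j+1},\dots,P_{i-1}$, it forms a shorter cyclic sequence. So no such splice is possible.

If $w$ were the terminal of neither chain, we could splice the chain that arrives no later into the other. We may therefore assume $w=v_i$. Then $P_i$ arrives by the first edge $ww'$ of $w$. To avoid a splice, $P_j$ must leave by that same edge, so $P_j$ starts at $w$. The same reasoning at the shared vertex $w'$ shows that $w'=v_j$ and that $P_i$ starts at $w'$. Thus two chains that meet are one edge traversed in opposite directions.

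Choose such a pair with $1\le i<j\le k$ and $j-i$ minimal. We have $\bar v_{j-1}=v_i$, so $j\ne i+1$. Also, $P_{i+1}$ starts at $\bar v_i=v_{j-1}$, the terminal of $P_{j-1}$. If $j=i+2$, a chain starts at its own terminal, which is impossible. If $j>i+2$, the pair $(i+1,j-1)$ contradicts minimality. So the chains are disjoint. ∎

### C.3 Threshold proofs

Let $c=\log\log N+s$, and put
$$W=Ne^{-c},\qquad m=e^{-c}\log N=e^{-s}.$$

**Lemma C.3.** *Whp, each side has $(1+o(1))W$ unseeded vertices and $(1+o(1))W$ weak vertices, and every vertex lies in at most $\log N$ seeds.*

*Proof.* Put $p=c/N$. The number of unseeded agents is binomial with mean $N(1-p)^{N-1}\sim W\to\infty$, so it is concentrated.

If exactly $r$ indices are reachable from $i$, they carry a spanning tree directed away from $i$, and no seed leaves them. By Cayley's formula, this has probability at most
$$\binom{N-1}{r-1}r^{r-2}p^{r-1}(1-p)^{r(N-r)}\le(ec)^re^{-cr(1-r/N)}.$$
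The sum over $2\le r\le N/2$ is $O(c^2e^{-2c}+c^3e^{-3c/2})=o(e^{-c})$. By Markov's inequality, whp only $o(W)$ agents are weak without being unseeded. Arms are symmetric.

Finally, a vertex lies in more than $\log N$ seeds with probability at most $(ec/\log N)^{\log N}=o(1/N)$. ∎

Fix seed sets with these properties. Generate the random ordering by independent exponential clocks of rate $1/N$. For $\ell\ge1$, define
$$g_\ell(\tau)=\int_0^\tau\frac{\theta^{\ell-1}e^{-\theta}}{(\ell-1)!}\,d\theta=\Pr[\mathrm{Poisson}(\tau)\ge\ell].$$
These numbers decrease in $\ell$ and sum to $\tau$.

Consider $k<N-1$ vertex-disjoint directed paths with lengths $\ell_1,\dots,\ell_k$ and total length $L$. Let $\pi$ be the probability that they are all chains with clocks at most $\tau$. With $\kappa=1-(k+1)/N$, we claim
$$e^{-L\tau/N}N^{-L}\prod_ig_{\ell_i}(\tau)\ \le\ \pi\ \le\ (\kappa N)^{-L}\prod_ig_{\ell_i}(\tau).\tag{1}$$

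Indeed, each clock has density between $e^{-\tau/N}/N$ and $1/N$ on $[0,\tau]$. Let $\theta_i$ be the last clock of path $i$. The other $N-2$ edges at its terminal must be later than $\theta_i$, and at least $N-k-1$ of them meet no other terminal. Given the path clocks, these conditions therefore have joint probability between $\prod_i e^{-\theta_i}$ and $\prod_i e^{-\kappa\theta_i}$. The earlier clocks of path $i$ range over a set of volume $\theta_i^{\ell_i-1}/(\ell_i-1)!$. Integrating gives (1).

A *template* is a cyclic sequence of vertex-disjoint paths from $\bar v_{i-1}$ to $v_i$, with no condition on the clocks. It *occurs by time $\tau$* if it is a lock with all clocks at most $\tau$. A template of order $k$ has $k$ cyclic labelings.

The *shape* of a labeled template consists of $(\ell_1,\dots,\ell_k)$ and the side of $v_1$. Adding the default pairs $v_i\bar v_i$ produces a cycle in a bipartite graph, so $L+k$ must be even. The shape fixes the side of every vertex. A labeled template of a given shape is specified by its $k$ terminals and its $L-k$ interior vertices. Summing over all shapes of order $k$,
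$$\sum_{\text{shapes}}\prod_ig_{\ell_i}=\Big(\sum_\ell g_\ell\Big)^k+\Big(\sum_\ell(-1)^{\ell+1}g_\ell\Big)^k.\tag{2}$$
The alternating sum has absolute value at most $1$. Both this bound and (2) remain valid when the lengths are restricted to an interval.

**Lemma C.4.** *Let $X$ count the templates with weak terminals that occur by time $\log N$. If $s>0$, then $\limsup\mathbb E X\le-\log(1-m)$.*

*Proof.* Only orders $k\le3W=o(N)$ are possible. Fix a shape and put $h=L-k$. The interior vertices are distinct and are split between two sides. So the number of labeled templates of this shape is at most
$$\big((1+o(1))W\big)^k\,N^h\exp\Big(-\frac{h^2}{4N}+\frac h{2N}\Big).$$
Also $\kappa^{-L}\le\exp(4k(h+k)/N)$, and
$$4k(h+k)+h/2-h^2/4\le4k^2+5kh-h^2/4\le29k^2.$$
Since $k=o(N)$, we have $e^{29k^2/N}=(1+o(1))^k$ uniformly. By (1) and (2), order $k$ contributes at most
$$\frac1k\big((1+o(1))e^{-c}\big)^k(\log N+1)^k=\frac{((1+o(1))m)^k}{k},$$
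uniformly in $k$. Summing over $k$ with $m<1$ proves the lemma. ∎

Now fix $K\ge1$ and $\eta\in(0,1)$, and put $\tau=(1-\eta)\log N$. Call a template *short* if its order is at most $K$, its path lengths lie in $[2,10\log N]$, its terminals are unseeded, and it has no seed edge. Let $Y$ count the short templates that occur by time $\tau$ and share no vertex with any other short template that does.

**Lemma C.5.** *For every fixed $r\ge1$,*
$$\mathbb E[Y(Y-1)\cdots(Y-r+1)]\to\lambda^r,\qquad\text{where }\lambda=\sum_{k=1}^K\frac{((1-\eta)m)^k}{k}.$$
*Hence $Y$ converges in distribution to $\mathrm{Poisson}(\lambda)$, by the method of factorial moments.*

*Proof.* We first count ordered $r$-tuples of disjoint short templates that occur. We then show that they rarely meet any other.

*Counting.* Call a tuple *generic* if the only default pairs within its vertex set are the pairs $v\bar v$ with $v$ a terminal.

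Fix the shapes. Choose each terminal uniformly among the unseeded vertices on its side, and each interior vertex uniformly on its side, all independently. There are $O(\log N)$ positions. Two positions coincide, or form an additional default pair, with probability $O(1/W)$. Each path edge has an interior endpoint, so it is a seed or a default pair with probability $O(\log N/N)$. Thus a $1-o(1)$ fraction of the choices are generic tuples of disjoint short templates.

For these tuples, the two bounds in (1) agree up to a factor $1+o(1)$. Also $\sum_{2\le\ell\le10\log N}g_\ell(\tau)=\tau-O(1)$. By (2), the expected number of disjoint tuples that occur is
$$(1+o(1))\Big(\sum_{k\le K}\frac{(e^{-c}\tau)^k}{k}\Big)^r\to\lambda^r.$$
The same holds if we count only generic tuples.

*Isolation.* Fix a generic tuple. Let $\Gamma$ be its set of path edges, and let $B$ consist of its vertices and their default partners. Condition on its occurrence and on the clocks in $\Gamma$. The other clocks remain independent with densities at most $1/N$. Clocks of edges that avoid $B$ keep their original distribution.

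It suffices to show that, uniformly, another occurring short template meets the tuple with conditional probability $o(1)$.

Such a template has a path edge outside $\Gamma$. Otherwise, each of its chains would be a subpath of a chain of the tuple. The direction would agree, since it has at least two increasing edges. The ends would agree by genericity. The template would then belong to the tuple.

View the new template as a directed cycle, including its default pairs. Extend a path edge outside $\Gamma$ in both directions until the ends first lie in $B$. The two ends may coincide. Since $B$ is closed under taking default partners, this piece begins and ends with path edges. None of its path edges lies in $\Gamma$.

The piece therefore consists of $h\le K$ chains with terminals outside $B$, each followed by a default pair, and then a nonempty increasing path into $B$. We bound the expected number of such pieces.

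- The starting vertex has $|B|$ choices.
- A chain of length $\ell$ from a given start has at most $N^\ell$ choices. Its terminal has $N-O(\log N)$ edges to vertices outside $B$ and outside the piece. These edge sets are disjoint for distinct terminals. All of a terminal's edges in this set are later than $\theta\le\tau$ with probability at most $2e^{-\theta}$. So each chain contributes a factor of at most $\sum_\ell2g_\ell(\tau)=2\tau$.
- The final path contributes at most $\sum_{\ell\ge1}|B|N^{\ell-1}(\tau/N)^\ell/\ell!\le|B|e^\tau/N$.

The total is at most $|B|^2N^{-\eta}\sum_{h=0}^K(2\tau)^h=o(1)$. ∎

**Proof of Theorem 4.1.** By Lemma C.1, $Y\ge1$ implies $\mathcal E\ne\Omega$. Thus $\limsup\Pr[\mathcal E=\Omega]\le e^{-\lambda}$. As $\eta\to0$ and $K\to\infty$, the value $\lambda$ increases to $\sum_km^k/k$. This sum is infinite for $s\le0$ and equals $-\log(1-m)$ for $s>0$. This proves the upper bound.

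Now let $s>0$. The probability that some weak vertex has its first edge later than $\log N$ is at most $3W\exp(-(1-1/N)\log N)=o(1)$. Outside this event, Lemma C.2 shows that $X=0$ implies $\mathcal E=\Omega$. Since $X\ge Y$,
$$\Pr[X=0]\ge\Pr[Y=0]-\mathbb E[X-Y].$$
Lemmas C.4 and C.5 now give
$$\liminf\Pr[\mathcal E=\Omega]\ge e^{-\lambda}-\big(-\log(1-m)-\lambda\big).$$
The right side tends to $1-m=1-e^{-s}$ as $\eta\to0$ and $K\to\infty$. ∎

### C.4 Remaining warm-start proofs

**Proof of Theorem 4.2.** Use the same exponential clocks. Three events hold whp.

1. The arcs with clock at most $3\log N$ form a strongly connected digraph. Indeed, no such arc leaves a given set of $r$ indices with probability at most $N^{-1.5\min\{r,N-r\}}$, and we take a union bound.
2. At most $23N\log N$ edges are seeds or have clock at most $21\log N$, by a Chernoff bound.
3. Each vertex lies in at most $N/6-1$ of the edges in item 2, again by a Chernoff bound.

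Suppose $\mathcal E\ne\Omega$. Then $\mathcal E$ is not strongly connected, so it misses an edge with clock at most $3\log N$. Mark an endpoint $w$ of this edge at time $3\log N$. Afterwards, whenever the clock of a non-seed edge with a marked endpoint rings, mark its other endpoint.

By (F1), every marked vertex lies in an edge outside $\mathcal E$ that has already rung. Once all vertices are marked, no later non-seed edge lies in $\mathcal E$. By item 2, it suffices to show that whp, for every choice of $w$, all vertices are marked by time $21\log N$.

Suppose $y_1$ agents and $y_2$ arms are marked. Put $y=y_1+y_2$ and $z=\min\{y,2N-y\}$. The number of agent–arm pairs with exactly one marked member is
$$Ny-2y_1y_2\ge y(2N-y)/2\ge zN/2.$$
As long as the bound in item 3 has not been violated, at most $zN/6$ of these are default pairs, seeds, or edges that have rung. So the next vertex is marked at rate at least $z/3$.

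Up to such a violation, the total marking time is thus dominated by the sum of two variables, each distributed as three times the maximum of $N$ independent unit exponentials. This sum exceeds $18\log N$ with probability at most $2N^{-2}$. A union bound over $w$ proves the first claim.

Now let $S=\emptyset$. Then $\mathcal E=\emptyset$ exactly when $\mathrm{Av}(\emptyset)$ has no directed cycle. The set $\mathrm{Av}(\emptyset)$ is a matching, so distinct cycles have disjoint indices.

Fix $j$ pairwise non-adjacent edges. For all of them to be available, the earliest edge meeting their endpoints must be one of them. The same must then hold for the remaining $j-1$, and so on. With $i$ remaining, between $i(2N-2-i)$ and $i(2N-2)$ edges compete. So the probability lies between $(2N-2)^{-j}$ and $\prod_{i=1}^j(2N-2-i)^{-1}$.

There are $N(N-1)\cdots(N-j+1)/j$ directed cycles of length $j$. Hence the factorial moments of the number of available cycles of length at most $K$ converge to those of a Poisson variable with mean $\sum_{j=2}^K2^{-j}/j$. For every $j$, the expected number of available $j$-cycles is at most $(N/(2N-3))^j$, so longer cycles are negligible as $K\to\infty$. Therefore
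$$\Pr[\mathcal E=\emptyset]\to\exp\Big(-\sum_{j\ge2}\frac{2^{-j}}j\Big)=\frac{\sqrt e}2.\qquad∎$$

**Proof of Theorem 4.3.** A directed Hamilton cycle is a strongly connected seed set of size $N$. This proves the first claim.

For the second, fix small constants $0<\delta\ll u$. Put $n=\lfloor uN\rfloor$ and $d=\lfloor2\delta N\rfloor+2$.

Suppose $|S|\le\delta N$ and $\mathcal E=\Omega$. Then every index lies on an added cycle. Traverse these cycles in the order they were added, each in its cyclic order. Let $U$ be the first $n$ distinct indices visited.

By (F2), the first edge of an unseeded vertex with index in $U$ lies in $U\times U$. The only possible exceptions are two vertices, at the ends of the last, partly traversed cycle. So some $2n-d$ vertices with indices in $U$ all have their first edges in $U\times U$. This event does not involve $S$, and we show that it is unlikely.

Let $p_y$ be the maximum, over sets $U$ of size $n$ and sets of $y$ vertices with indices in $U$, of the probability that all their first edges lie in $U\times U$. Put $N'=N-n-1$.

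The earliest edge meeting the $y$ vertices is uniform among at least $yN'$ edges. At most $y^2/4$ of these join two of the vertices, and at most $yn$ others lie in $U\times U$. Given this edge, the edges at the vertices it does not cover remain uniformly ordered. Hence $p_0=1$, $p_1\le n/N'$, and
$$p_y\le\frac y{4N'}\,p_{y-2}+\frac n{N'}\,p_{y-1}.$$
Put $z_i=\sqrt{(i+1)/(4N')}+n/N'$. Since $(z_y-n/N')z_{y-1}\ge y/(4N')$, induction gives $p_y\le\prod_{i=1}^yz_i$. The event above therefore has probability at most
$$\binom Nn\binom{2n}d\prod_{i=1}^{2n-d}z_i.$$

Use $\binom Nn\le(eN/n)^n$, take logarithms, and divide by $n$. The limit superior as $N\to\infty$ is at most
$$1+\int_0^2\log\left(\sqrt{\frac{\theta}{4(1-u)}}+\frac{\sqrt u}{1-u}\right)d\theta+\rho(u,\delta).$$
Here $\rho$ accounts for $\binom{2n}{d}$ and the $d$ omitted factors, each at least $n/N'$. Thus $\rho(u,\delta)\to0$ as $\delta\to0$ with $u$ fixed.

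As $u\to0$, the first two terms tend to $1+\frac12\int_0^2\log(\theta/4)\,d\theta=-\log2$. Choose $u$ and then $\delta$ small enough that the whole expression is negative. The probability is then exponentially small in $N$. ∎
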